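# Bounded State Estimation at the Boundary of the Zero-Error Capacity Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zafzouf, Nair and Farokhi proved that linear plants can be estimated with uniformly bounded errors over a two-user multiple access channel (MAC) if the vector of their topological entropies is interior to the zero-error capacity region, and only if it belongs to that region. We decide the boundary case. Under their definition, which asks one coder-estimator tuple to cope with every bounded noise, the interior condition is necessary and sufficient. This holds for every memoryless MAC without feedback, any number of users, and detectable plants that each have an eigenvalue on or outside the unit circle.

We then let the design depend on given noise bounds, with process noise ranging over a ball of arbitrarily small positive radius. For finite input alphabets, the same criterion is exact for every memoryless point-to-point channel, which settles the equality case of the single-link worst-case estimation theorem. It is also exact for cancellative MACs, such as the binary adder channel, when each user has a private plant. For general MACs with given noise bounds, the boundary case remains open.

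## I. Introduction

An unstable plant creates uncertainty at a rate given by its topological entropy. A remote estimator can keep its error bounded only if the channel removes uncertainty at least as fast. When the bound must hold for every realization of the noise, the relevant measure of the channel is its zero-error capacity.

The known results for noisy channels without feedback leave one case undecided. They show that estimation is possible when the capacity exceeds the entropy and impossible when it falls short. This paper asks whether a disturbed plant can be tracked when the two are equal.

### A. Multiple Access Channels and Zero-Error Capacity

In a MAC, several encoders transmit at once to one receiver. A block code has zero error if no two message tuples can produce the same output. The closure of the set of rate vectors of such codes is the zero-error capacity region $\mathcal C_0$. For a single link it is the interval $[0,C_0]$, where $C_0$ is Shannon's zero-error capacity [2]. No general formula is known for either quantity, so our arguments cannot rely on an explicit description of the boundary.

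### B. Literature Overview

For noiseless links, the entropy threshold is the data rate theorem; see, e.g., [3], [4]. There, a Brunn–Minkowski argument shows that process noise forces the rate to exceed the entropy $h$ strictly [4].

For noisy links without feedback, Matveev and Savkin [5] proved that $h\le C_0$ is necessary and $h<C_0$ is sufficient for almost surely bounded errors. Nair [6] proved the worst-case version, which is the formulation studied here. Saberi, Farokhi and Nair [7] extended it to finite-state channels. The case $h=C_0$ is also left aside in the later work on decidability [8], [9].

The closest result is that of Zafzouf, Nair and Farokhi [1, Thm. 3]. They consider two encoders, one common plant and two private plants, all observable and with strictly unstable eigenvalues only. For the entropy vector $h$, they show that $h\in\mathcal C_0$ is necessary and $h\in\operatorname{int}\mathcal C_0$ is sufficient. They explicitly exclude boundary points and eigenvalues on the unit circle.

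### C. Overview of Main Results

We consider memoryless channels without feedback, and detectable plants that each have an eigenvalue of modulus at least one.

The objective in [1, Def. 9] quantifies over all bounded noise ranges, whereas the quantizer invoked there, from [3], is designed for a known noise bound. We therefore treat both design problems.

1. **One design for all bounded noise.** For every MAC, uniformly bounded errors are achievable if and only if $h\in\operatorname{int}\mathcal C_0$ (Theorem 1).
2. **Known bounds, one link.** If the input alphabet is finite and the process noise ranges over a ball of positive radius, bounded errors are achievable if and only if $h<C_0$ (Theorem 2). This also decides parallel links and gives a strict sum-entropy bound for every finite-input MAC (Corollary 1).
3. **Known bounds, cancellative MACs.** Under the same alphabet and noise conditions, $h\in\operatorname{int}\mathcal C_0$ is exact for cancellative MACs in which each encoder has a private plant (Theorem 3). This includes the binary adder example of [1].

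The converse in Theorem 1 encodes extra information in the time at which a single large disturbance occurs. That device is unavailable in Theorem 2, where the disturbances may be far smaller than the estimation error. Instead, we use small disturbances to create interchangeable sets of codewords. Permuting channel uses among several copies of the scheme arranges these sets in an odd cycle, and the cycle forces a strict gain in capacity.

Three tools are taken from earlier work:

- Zuiddam's dual characterization of zero-error capacity [12], based on Strassen's theory of asymptotic spectra [13].
- The gain from long odd cycles, discovered by Bohman and Holzman [14]. We use the rooted construction of Day and Johnson [15].
- Zooming quantizers [10], which were applied to disturbances of unknown size in [11].

### D. Structure of the Paper

Section II collects the geometric and graph-theoretic tools, and Section III describes the channel. Section IV states and proves Theorems 1 and 2. Section V treats the binary adder channel and other cancellative MACs, and Section VI concludes. The Appendix proves the odd-cycle lemma.

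### E. Notation

We write $[m:n]=\{m,\dots,n\}$ and $x(0:k)=(x(0),\dots,x(k))$. The max-norm and its induced operator norm are denoted by $\|\cdot\|$. The closed ball of radius $\rho$ about the origin is $\mathbf B_\rho$. Logarithms are in base 2.

## II. Preliminaries

### A. Separated Sets

In a normed space of dimension $d$, normalize volume so that $\operatorname{vol}\mathbf B_\rho=\rho^d$. A set is *$\rho$-separated* if any two of its points are more than $\rho$ apart.

**Lemma 1.** *A bounded measurable set $U$ has a $\rho$-separated subset with at least $\operatorname{vol}(U)/\rho^d$ points. A $\rho$-separated subset of a ball of radius $b$ has at most $(1+2b/\rho)^d$ points.*

*Proof.* For the second claim, the balls of radius $\rho/2$ about the points are disjoint and lie in a ball of radius $b+\rho/2$. For the first, the balls of radius $\rho$ about a maximal $\rho$-separated subset cover $U$. ∎

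### B. The Asymptotic Spectrum of Graphs

Two vertices of a graph are *distinguishable* if they are distinct and nonadjacent. For vertex sets $P$ and $R$, we write $P\mathbin{\#}R$ if every element of $P$ is distinguishable from every element of $R$.

All graph products are strong products. Thus two tuples are distinguishable exactly when they are distinguishable in some coordinate. The Shannon capacity $\Theta(G)$ is the supremum over $n$ of the $n$th root of the largest number of pairwise distinguishable vertices of $G^n$.

**Lemma 2** (Zuiddam [12, Thm. 1.1]). *For every finite graph $G$ there is a nonnegative function $\phi$ on finite graphs, with $\phi(G)=\Theta(G)$, such that:*

- *$\phi$ is additive under disjoint union, multiplicative under the strong product, and equal to 1 on a single vertex;*
- *$\phi(H)\le\phi(H')$ whenever some map from the vertices of $H$ to those of $H'$ sends distinguishable pairs to distinguishable pairs.*

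For a vertex set $P$, let $\phi(P)$ be the value of $\phi$ on the induced subgraph. It is invariant under graph automorphisms and has the following properties.

- **(F1)** $\phi(P\cup R)\le\phi(P)+\phi(R)$, with equality if $P\mathbin{\#}R$.
- **(F2)** $\phi(P\times R)=\phi(P)\phi(R)$.
- **(F3)** $\phi$ is monotone under inclusion, and $\phi(P)$ is at least the size of any pairwise distinguishable subset of $P$.

For the inequality in (F1), map $P\cup R$ into the disjoint union of the subgraphs induced by $P$ and $R\setminus P$.

**Lemma 3.** *Let $T\ge1$, $\mu=2^{T-1}$ and $\alpha,\beta\ge0$. Let $\mathcal X_0,\dots,\mathcal X_{2T}$ be vertex sets of a finite graph $H$ such that $\mathcal X_p\mathbin{\#}\mathcal X_{p+1}$ for all $p$, with indices taken modulo $2T+1$. If $\phi(\mathcal X_p)\ge\alpha$ for even $p\in[0:2T]$ and $\phi(\mathcal X_p)\ge\beta$ for odd $p\in[0:2T]$, then*

$$
\phi(H)^\mu\ge(\alpha+\beta)^\mu+\alpha^\mu. \tag{1}
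$$

*Proof.* See the Appendix. ∎

## III. Error-Free Communication over the MAC

### A. System Model

There are $M$ encoders, with input alphabets $\mathcal S^1,\dots,\mathcal S^M$. The channel output is

$$
Q(k)=f\big(S^1(k),\dots,S^M(k),Z(k)\big), \tag{2}
$$

where the noise $Z$ may be any sequence in a fixed nonempty set $\mathcal Z$. There is no feedback.

Two input sequences are *distinguishable* if they cannot produce a common output sequence. For $M=1$, let $G$ be the confusability graph, in which distinct inputs are adjacent when they have a common output. The two meanings of "distinguishable" then agree, and $C_0=\log\Theta(G)$ [2].

Messages are indexed by a finite set $\mathcal I$. Encoder $j$ knows the messages indexed by $\mathcal I_j\subseteq\mathcal I$, and the sets $\mathcal I_j$ cover $\mathcal I$. A *zero-error code* of length $n$, with message sets of sizes $(K_i)_{i\in\mathcal I}$, maps distinct message tuples to distinguishable input sequences.

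The region $\mathcal C_0$ is the closure of the set of vectors $(n^{-1}\log K_i)_{i\in\mathcal I}$ over all such codes. Interiors are taken relative to the nonnegative orthant. At points with positive coordinates, this is the usual interior.

### B. Interior Points of the Capacity Region

**Lemma 4.** *For a nonnegative vector $h$, the following are equivalent.*

1. *$h\in\operatorname{int}\mathcal C_0$.*
2. *Some zero-error code satisfies $K_i>2^{nh_i}$ for all $i$.*
3. *There is $c>0$ such that, for every $i$ and every $g>0$, some zero-error code satisfies $K_i\ge g2^{nh_i}$ and $K_{i'}\ge c2^{nh_{i'}}$ for all $i'\ne i$.*

*Proof.* Under 1), we have $h+\varepsilon(1,\dots,1)\in\mathcal C_0$ for some $\varepsilon>0$. A code with rate within $\varepsilon/2$ of this point gives 2).

Suppose 2) holds for a code with rates $R_i$. Repeating the code and deleting messages gives a set of rates dense in $\prod_i[0,R_i]$, so 1) holds. Repetition also gives 3), with $c=1$.

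Under 3), take $g>c^{1-|\mathcal I|}$ and concatenate one code for each $i$. This gives 2). ∎

## IV. Distributed State Estimation at the Boundary

### A. Problem Formulation

For $i\in\mathcal I$, consider the plant

$$
X^i(k+1)=A^iX^i(k)+V^i(k),\qquad Y^i(k)=C^iX^i(k)+W^i(k). \tag{3}
$$

Its topological entropy is $h_i=\sum_\lambda\log\max\{1,|\lambda|\}$, where the sum runs over the eigenvalues of $A^i$ with multiplicity. Let $h=(h_i)_{i\in\mathcal I}$, and let $X,V,W$ denote the stacked signals.

A *coder-estimator tuple* consists of maps

$$
S^j(k)=\gamma^j\big(k,(Y^i(0:k))_{i\in\mathcal I_j}\big),\qquad \hat X(k)=\delta\big(k,Q(0:k)\big).
$$

We assume the following throughout.

- **A1:** Each pair $(C^i,A^i)$ is detectable.
- **A2:** Each $A^i$ has an eigenvalue of modulus at least one.
- **A3:** The initial states and all process, measurement and channel noise terms are mutually unrelated. That is, every combination of values in their ranges can occur.

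A plant violating A2 needs no communication and can be omitted. The setting of [1] has $\mathcal I_1=\{0,1\}$ and $\mathcal I_2=\{0,2\}$, with stronger forms of A1 and A2.

**Definition 1.** A tuple is *$(l,D,D')$-bounded* if there is a finite $E>0$ such that $\|X(k)-\hat X(k)\|\le E$ for all $k$, all channel noise sequences, and all realizations with

$$
\|X(0)\|\le l,\qquad \sup_k\|V(k)\|\le D,\qquad \sup_k\|W(k)\|\le D'.
$$

It yields *uniformly bounded errors* if, for all $D,D'\ge0$, it is $(l,D,D')$-bounded for some $l>0$.

Since every bounded range lies in a ball, the second notion is that of [1, Def. 9].

### B. Main Results

**Theorem 1.** *Under A1–A3, a tuple yielding uniformly bounded errors over the MAC (2) exists if and only if*

$$
h\in\operatorname{int}\mathcal C_0.
$$

*In that case, a single tuple is $(l,D,D')$-bounded for all $l,D,D'$.*

*Proof.* See Section IV-C. ∎

In the next theorem, the design may depend on the bounds.

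**Theorem 2.** *Consider one plant and one encoder with a finite input alphabet, under A1–A3. Fix $l>0$, $D>0$ and $D'\ge0$. An $(l,D,D')$-bounded coder-estimator pair exists if and only if*

$$
h<C_0.
$$

*Proof.* See Section IV-D. ∎

**Corollary 1.** *Assume A1–A3 and finite input alphabets, and fix $l,D>0$ and $D'\ge0$.*

1. *If an $(l,D,D')$-bounded tuple exists, then $\sum_ih_i$ is strictly less than the zero-error capacity of (2) viewed as one link with input $(S^1,\dots,S^M)$.*
2. *Suppose that the MAC consists of $M$ parallel links with unrelated noises, and that encoder $j$ sees only plant $j$. Then such a tuple exists if and only if each $h_j$ is strictly less than the zero-error capacity of link $j$.*

*Proof.* For 1), stack the plants, merge the encoders and apply Theorem 2. For necessity in 2), fix the realizations of all plants and links other than the $j$th, and apply Theorem 2. For sufficiency, use Theorem 2 on each link. ∎

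**Remark 1.** The condition $D>0$ cannot be dropped. The pentagon channel has $C_0=\log\sqrt5$, attained by a code with five words of length two [2], [17]. Consider $x(k+1)=\sqrt5\,x(k)+v(k)$ with $y=x$. If $v=0$, sending one base-5 digit of the normalized initial state every two steps keeps the error bounded. By Theorem 2, no scheme does so for any $D>0$.

**Remark 2.** Theorem 2 can fail for channels with memory. Take inputs $s(k)\in[-2:2]$ and outputs

$$
q(k)=s(k)+z(k)-2z(k-1),
$$

where $z(-1)=0$ and $z(k)\in[-4:4]$ is arbitrary. With $\sigma_k(s)=\sum_{t\le k}2^{k-t}s(t)$, we have $\sigma_k(q)=\sigma_k(s)+z(k)$.

If $\sigma_n(s)=\sigma_n(s')$, backward induction gives $|\sigma_k(s)-\sigma_k(s')|\le4$ for all $k\le n$. Hence $s$ and $s'$ have a common output. Since $\sigma_n$ takes fewer than $2^{n+3}$ values, the asymptotic zero-error rate is at most 1.

Now let $x(k+1)=2x(k)+v(k)$ and $y=x$, with $l=D=1$, so that $h=1$. The encoder can keep $|x(k)-\sigma_k(s)|\le1/2$, and the estimate $\sigma_k(q)$ then has error at most $9/2$. Our proof of Theorem 2 uses memorylessness when it permutes channel uses.

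### C. Proof of Theorem 1

#### 1) Necessity Proof

In all converse arguments we set $W=0$. We also restrict the initial state and process noise of each plant to the real invariant subspace belonging to its eigenvalues of modulus at least one. On this subspace, with the inherited norm, $A^i$ is invertible and $|\det A^i|=2^{h_i}$.

We repeatedly use the following observation.

> **(S)** If the error bound $E$ holds at time $k$ for two plant realizations whose states at that time are more than $2E$ apart, then their channel inputs over $[0:k]$ are distinguishable.

Indeed, a common output would give one estimate within distance $E$ of both states.

Fix a plant $i$. Write $A=A^i$, and let $d$ be the dimension of its subspace. We construct codes of length $n+1$ in which each message selects a trajectory of the corresponding plant. Each encoder applies $\gamma^j$ to the outputs of the trajectories that it knows.

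For the radius $l$ and error bound $E$ specified below, every plant $i'\ne i$ uses undisturbed trajectories. Their final states form a $2E$-separated subset of $(A^{i'})^n\mathbf B_l$. By Lemma 1, we can arrange that

$$
K_{i'}\ge c\,2^{(n+1)h_{i'}}\qquad(i'\ne i), \tag{4}
$$

with $c>0$ independent of $n$. By Lemma 4, it remains to obtain zero-error codes with $K_i/2^{nh_i}\to\infty$.

*Case 1: $A$ has an eigenvalue of modulus one.* Take any $l,D>0$ for which the tuple is $(l,D,0)$-bounded, with error bound $E$. A suitably scaled real or imaginary part of an eigenvector gives $u\ne0$ with $\|A^ku\|\le D$ for all $k\ge0$.

For $\theta\in[0,1]$, the noise $v(k)=\theta A^{k+1}u$ yields

$$
x(n)=A^n\big(x(0)+n\theta u\big).
$$

The set $\mathbf B_l+[0,n]u$ contains at least $n\|u\|/(2l)$ balls of radius $l$ with disjoint interiors. By Lemma 1, there are therefore at least $c'n2^{nh_i}$ reachable final states that are $2E$-separated, with $c'>0$ independent of $n$. Choose one trajectory for each. By (S), the resulting code has zero error.

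*Case 2: all eigenvalues of $A$ have modulus greater than one.* Let the tuple be $(l_0,0,0)$-bounded, with error bound $E_0$. Choose $u$ with $\|u\|>4E_0$, and set $D=\|Au\|$. By Definition 1, the tuple is also $(l,D,0)$-bounded for some $0<l\le l_0$, with error bound $E$.

Since $A^{-k}\to0$, there is $L\ge1$ such that

$$
\|A^{-k}u\|\le\tfrac12\min\{l,\|u\|\}\qquad(k\ge L). \tag{5}
$$

A message for plant $i$ is a pair $(z,\tau)$. Here $z$ belongs to a $2E$-separated subset of $A^n\mathbf B_{l/2}$, and $\tau<n$ is a positive multiple of $L$. Its trajectory is

$$
x(k)=\begin{cases}A^{k-n}z-A^{k-\tau}u,&k\le\tau,\\ A^{k-n}z,&k>\tau.\end{cases}
$$

This trajectory starts in $\mathbf B_l$ by (5) and ends at $z$. Its only nonzero disturbance is $v(\tau)=Au$.

Consider two distinct message tuples. If the final states of some plant differ, (S) applies at time $n$. Otherwise the tuples differ only in their disturbance times, say $\tau<\tau'$. The states of both realizations over $[0:\tau]$ agree with those of undisturbed realizations. By causality, the bound $E_0$ holds for both at time $\tau$. At that time their states differ by

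$$
\|u-A^{\tau-\tau'}u\|\ge\|u\|/2>2E_0,
$$

so (S) applies again. The code therefore has zero error, and Lemma 1 allows

$$
K_i\ge\Big\lfloor\frac{n-1}{L}\Big\rfloor\Big(\frac{l}{4E}\Big)^d2^{nh_i}.
$$

In both cases $K_i/2^{nh_i}\to\infty$. Since $i$ was arbitrary, Lemma 4 gives $h\in\operatorname{int}\mathcal C_0$.

#### 2) Sufficiency Proof

We return to the full state spaces. By Lemma 4 and repetition, there are rates $R_i>h_i$ and zero-error codes of arbitrarily large length $n$ with $K_i=2^{nR_i}$. We describe the scheme for one plant of dimension $d$ and drop its index. All encoders that see this plant perform the same computation.

*Quantizer.* Let $\sigma_1,\dots,\sigma_d$ be the singular values of $A^n$. The set $A^n\mathbf B_1$ lies in a rotated rectangular box with sides $2\sqrt d\,\sigma_s$. Cut this box into boxes with sides at most $1/\sqrt d$. This shows that $A^n\mathbf B_1$ is covered by at most $\prod_s(1+2d\sigma_s)$ balls of radius $1/2$.

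By Yamamoto's theorem [16], the $n$th roots of the ordered singular values of $A^n$ converge to the ordered moduli of the eigenvalues of $A$. The number of balls is therefore at most $2^{n(h+o(1))}$. Fix $n$ so large that, for every plant, it is at most $K-1$. Assign one message to each center, and reserve one further message for *overflow*.

*Observer.* By A1, choose $J$ so that $A-JC$ has spectral radius less than one. Let

$$
\xi(k+1)=A\xi(k)+J\big(y(k)-C\xi(k)\big),\qquad\xi(0)=0.
$$

For any $l,D,D'$, the observer error $x-\xi$ and the innovation $y-C\xi$ are bounded uniformly over time and realizations. Hence there is $\Psi\ge1$, depending on these bounds, such that

$$
\|\xi((p+1)n)-A^n\xi(pn)\|\le\Psi\qquad(p\ge0).
$$

The scheme does not use $\Psi$.

*Coding.* Start from $\eta_0=0$ and $\Delta_0=1$. At time $pn$, compute $e_p=\xi(pn)-\eta_p$.

- If $\|e_p\|\le\Delta_p$, send a center $\zeta$ within distance $1/2$ of $A^ne_p/\Delta_p$. Set $\eta_{p+1}=A^n\eta_p+\Delta_p\zeta$ and $\Delta_{p+1}=\Delta_p$.
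- Otherwise send overflow. Set $\eta_{p+1}=A^n\eta_p$ and $\Delta_{p+1}=2\|A^n\|\Delta_p$.

The messages of all plants are sent with the zero-error code during $[pn:(p+1)n-1]$. The receiver thus knows $\eta_p$ by time $pn$. It outputs $\hat x(pn+t)=A^t\eta_p$ for $t\in[0:n-1]$.

*Error bound.* In either branch, the ratio $r_p=\|e_p\|/\Delta_p$ satisfies

$$
r_{p+1}\le\tfrac12\max\{1,r_p\}+\Psi/\Delta_{p+1}. \tag{6}
$$

By A2, $\|A^n\|\ge1$, so every overflow at least doubles $\Delta_p$. Since $r_0=0$ and $\Delta_p\ge1$, induction in (6) gives $r_p\le2\Psi$.

If $\lceil\log(4\Psi)\rceil$ overflows occur, then $\Delta_p\ge4\Psi$ from that point on. Then (6) gives $r_{p+1}\le\frac34\max\{1,r_p\}$, so at most $\lceil\log_{4/3}(2\Psi)\rceil$ further overflows can occur. Consequently $\Delta_p$ and $e_p$ are bounded uniformly over time and realizations.

Finally,

$$
x(pn+t)-\hat x(pn+t)=A^t\big(x(pn)-\xi(pn)+e_p\big)+\sum_{s=0}^{t-1}A^{t-1-s}v(pn+s)
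$$

is uniformly bounded as well. ∎

### D. Proof of Theorem 2

Sufficiency follows from Theorem 1. For necessity, take an $(l,D,0)$-bounded pair with error bound $E$, and restrict the plant as in Section IV-C. Case 1 of that section used only one triple $(l,D,0)$ with $D>0$. It therefore already proves $h<C_0$ if $A$ has an eigenvalue of modulus one.

We may thus assume that $A^{-k}\to0$. Put $\Lambda=|\det A|=2^h>1$. Let $\mathcal S$ be the input alphabet and $G$ its confusability graph. Suppose, for a contradiction, that $C_0\le h$. Lemma 2 provides $\phi$ with

$$
\phi(G)\le\Lambda.
$$

Set $c=(l/(4E))^d$, and choose an integer $L\ge1$ with $c\Lambda^L\ge2\Lambda$. Define

$$
r=\frac{D}{\|A\|},\qquad b=2E\|A^L\|,\qquad T=\Big\lceil\frac{2b}{r}\Big\rceil,
$$

$$
\nu=\Big(1+\frac{b+r}{E}\Big)^d,\qquad \kappa=\frac{c}{2\Lambda\nu|\mathcal S|^{L(T+1)}}\Big(\frac{r}{8E}\Big)^d.
$$

Now fix any $\varepsilon\in(0,1/2)$. None of the constants above depends on $\varepsilon$.

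#### 1) Selections of Trajectories

Let $\Omega_n=A^n\mathbf B_l$. A *selection at time $n$* consists of one trajectory $x(0:n)$ ending at each point of $\Omega_n$, with initial state in $\mathbf B_l$ and disturbances in $\mathbf B_D$. The encoder maps it to a *word set* in $\mathcal S^{n+1}$.

Let $F_n$ be the least value of $\phi$ on the word set of a selection. The minimum exists because $\mathcal S$ is finite. By (S), Lemma 1 and (F3),

$$
\big(l/(2E)\big)^d\Lambda^n\le F_n\le\Lambda^{n+1}.
$$

Extending a selection by one undisturbed step shows that $F_{n+1}\le\Lambda F_n$. Hence $F_n/\Lambda^n$ is nonincreasing and has a positive limit. Fix $n$ so large that $\mathbf B_r\subseteq\frac12\Omega_{n+L}$ and

$$
F_{n+k}\ge(1-\varepsilon)\Lambda^kF_n\qquad\text{for all }k\ge0. \tag{7}
$$

Take a minimizing selection at time $n$, with word set $\Gamma$, and extend it by $L$ undisturbed steps. Write $\Omega=\Omega_{n+L}$. The extended trajectory ending at $z\in\Omega$ produces a word

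$$
\big(g(z),a(z)\big)\in\Gamma\times\mathcal S^L.
$$

#### 2) A Frequently Occurring Path of Suffixes

By Lemma 1, choose a $2E$-separated set $\mathcal N\subseteq\frac12\Omega$ with $|\mathcal N|\ge c\Lambda^{n+L}$. Call $z\in\mathcal N$ *good* if there is $z'\in\mathcal N$ such that $\|z-z'\|\le b$ and $a(z),a(z')$ are distinguishable.

Let $z,z'$ be distinct points of $\mathcal N$ that are not good. We claim that $g(z)$ and $g(z')$ are distinguishable. If $\|z-z'\|>b$, the states at time $n$ are more than $2E$ apart, and (S) applies. If $\|z-z'\|\le b$, the full words are distinguishable by (S), while their suffixes are not. This proves the claim.

By (F3), the number of points that are not good is at most

$$
\phi(\Gamma)\le\Lambda^{n+1}\le\tfrac12c\Lambda^{n+L}.
$$

For each good $z$, fix a corresponding $z'$ and put

$$
z_t=z+\tfrac tT(z'-z),\qquad t\in[0:T].
$$

These points lie in the convex set $\frac12\Omega$, and $\|z_t-z_{t-1}\|\le r/2$. By the pigeonhole principle, there are $a_0,\dots,a_T\in\mathcal S^L$ and a set $\mathcal N'$ of good points such that

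$$
a(z_t)=a_t\quad(z\in\mathcal N',\ t\in[0:T]),\qquad |\mathcal N'|\ge\frac{c\Lambda^{n+L}}{2|\mathcal S|^{L(T+1)}}. \tag{8}
$$

In particular, $a_0$ and $a_T$ are distinguishable.

#### 3) Interchangeable Sets of Words

Let $N=\lceil1/\varepsilon\rceil$ and $\omega=r/(8N)$. Choose $m\ge1$ with $2E\|A^{-m}\|<\omega$. Put

$$
\mathcal A=\Gamma\times\mathcal S^L\times\mathcal S^m,\qquad \Phi=\Lambda^{L+m}F_n.
$$

Then $\phi(\mathcal A)\le\Phi\le\Lambda^{n+L+m+1}$.

For $z,u\in\Omega$ with $\|u-z\|\le r$, follow the trajectory of Step 1 that ends at $z$. Apply the disturbance $v(n+L)=A(u-z)\in\mathbf B_D$, and no disturbance afterwards. At time $n+L+m$ the state is $A^mu$. Let $w(z,u)\in\mathcal A$ be the resulting word. By causality, its middle part is $a(z)$. By (S) and the choice of $m$,

$$
\|u-u'\|\ge\omega\ \Longrightarrow\ w(z,u)\text{ and }w(z',u')\text{ are distinguishable}. \tag{9}
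$$

*Claim.* For every $t\in[1:T]$ there are sets $P_t,P'_t,R_t\subseteq\mathcal A$ with the following properties, where $p_t=\min\{\phi(P_t),\phi(P'_t)\}$.

- (a) All words in $P_t$ have middle part $a_{t-1}$, and all words in $P'_t$ have middle part $a_t$.
- (b) $R_t\mathbin{\#}(P_t\cup P'_t)$.
- (c) $p_t+\phi(R_t)\ge(1-2\varepsilon)\Phi$.
- (d) $p_t\ge\kappa\Phi$.

To prove the claim, fix $t$. Let $\operatorname{dist}(u)$ be the distance from $u$ to the finite set $\{z_t:z\in\mathcal N'\}$. For $j\in[0:N-1]$, put $\rho_j=r/4+2j\omega$, which lies in $[r/4,r/2]$. Consider the sets

$$
\{w(u,u):u\in\Omega,\ \rho_j<\operatorname{dist}(u)<\rho_j+\omega\}.
$$

By (9), any two of these $N$ sets are related by $\#$. By (F1), one of them, say $\Sigma$, satisfies $\phi(\Sigma)\le\varepsilon\Phi$. Let $\rho$ be the corresponding $\rho_j$.

Put $U=\{u:\operatorname{dist}(u)\le\rho\}$. Then $U\subseteq\frac12\Omega+\mathbf B_r\subseteq\Omega$. For each $u\in U$, choose $z^u\in\mathcal N'$ with $\|u-z^u_t\|\le\rho$. It follows that $\|u-z^u_{t-1}\|\le r$, so we may define

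$$
\begin{aligned}
P_t&=\{w(z^u_{t-1},u):u\in U\},\\
P'_t&=\{w(z^u_t,u):u\in U\},\\
R_t&=\{w(u,u):u\in\Omega,\ \operatorname{dist}(u)\ge\rho+\omega\}.
\end{aligned}
$$

Properties (a) and (b) follow from (8) and (9).

Both $P_t\cup\Sigma\cup R_t$ and $P'_t\cup\Sigma\cup R_t$ are word sets of selections at time $n+L+m$. By (7), each has $\phi$-value at least $(1-\varepsilon)\Phi$. Then (F1) gives (c).

The set $U$ contains the ball of radius $r/4$ about $z_t$ for every $z\in\mathcal N'$. A point of this ball is within $b+r$ of $z$. Since $\mathcal N'$ is $2E$-separated, Lemma 1 shows that each point is covered for at most $\nu$ values of $z$. Thus $\operatorname{vol}U\ge|\mathcal N'|(r/4)^d/\nu$.

The trajectories defining either $P_t$ or $P'_t$ reach all of $A^mU$. By (S), Lemma 1, (F3) and (8),

$$
p_t\ge\frac{\Lambda^m\operatorname{vol}U}{(2E)^d}\ge\kappa\Lambda^{n+L+m+1}\ge\kappa\Phi.
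$$

This proves (d), and hence the claim.

#### 4) Construction of an Odd Cycle

Let $H$ be the $T$th power of the graph induced by $\mathcal A$. Write its vertices as

$$
(o_1,\dots,o_T;\ e_1,\dots,e_T),
$$

where $o_j\in\Gamma\times\mathcal S^m$ and $e_j\in\mathcal S^L$ are the outer and middle parts of the $j$th factor. Every permutation of the middle parts is an automorphism of $H$. Let $\pi_t$ be the one that moves $e_t$ to the front and keeps the other middle parts in order.

By (a), we can write $P_j=O_j\times\{a_{j-1}\}$ and $P'_j=O'_j\times\{a_j\}$ for sets $O_j,O'_j$ of outer parts. For $t\in[0:T]$, define

$$
\mathcal X_{2t}=O'_1\times\dots\times O'_t\times O_{t+1}\times\dots\times O_T\times\{(a_t,a_1,\dots,a_{T-1})\}.
$$

Since $a_0$ and $a_T$ are distinguishable, $\mathcal X_{2T}\mathbin{\#}\mathcal X_0$.

Now fix $t\in[1:T]$. Put $\tilde P_j=P'_j$ for $j<t$ and $\tilde P_j=P_j$ for $j\ge t$. The middle parts of $\prod_j\tilde P_j$ are

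$$
(a_1,\dots,a_{t-1},\ a_{t-1},\ a_t,\dots,a_{T-1}).
$$

Therefore $\pi_t(\prod_j\tilde P_j)=\mathcal X_{2t-2}$. If the $t$th factor $P_t$ is replaced by $P'_t$, the image under the same map $\pi_t$ is $\mathcal X_{2t}$. Define

$$
\mathcal X_{2t-1}=\pi_t\Big(\prod_{j=1}^T(\tilde P_j\cup R_j)\ \setminus\ \prod_{j=1}^T\tilde P_j\Big).
$$

Every tuple inside the parentheses has its $j$th factor in $R_j$ for some $j$. By (b),

$$
\mathcal X_{2t-2}\mathbin{\#}\mathcal X_{2t-1}\qquad\text{and}\qquad\mathcal X_{2t-1}\mathbin{\#}\mathcal X_{2t}.
$$

Set

$$
\alpha=\prod_{j=1}^Tp_j,\qquad\beta=\prod_{j=1}^T\big(p_j+\phi(R_j)\big)-\alpha.
$$

By (F2), $\phi(\mathcal X_{2t})\ge\alpha$ for every $t\in[0:T]$. The set $\pi_t^{-1}(\mathcal X_{2t-1})$ is the union of the $2^T-1$ products in which each factor is $\tilde P_j$ or $R_j$, and at least one is $R_j$. By (b), any two of these products are related by $\#$. Properties (F1) and (F2) therefore give $\phi(\mathcal X_{2t-1})\ge\beta$.

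Lemma 3 now applies. We have $\phi(H)\le\Phi^T$, while (c) and (d) give

$$
\alpha+\beta\ge(1-2\varepsilon)^T\Phi^T,\qquad\alpha\ge\kappa^T\Phi^T.
$$

With $\mu=2^{T-1}$, inequality (1) yields

$$
1\ge(1-2\varepsilon)^{T\mu}+\kappa^{T\mu}.
$$

The constants $T$, $\mu$ and $\kappa>0$ do not depend on $\varepsilon$. Letting $\varepsilon\to0$ gives a contradiction. Hence $h<C_0$. ∎

## V. Example: The Binary Adder Channel and Cancellative MACs

Call a MAC *cancellative* if two input tuples that differ in exactly one entry never have a common output. The binary adder channel $Q=S^1+S^2$, with $S^1,S^2\in\{0,1\}$, is cancellative. So is addition in any finite abelian group.

The zero-error capacity region of the binary adder channel has no known closed form [1]. The boundary case can nevertheless be decided, even when the noise bounds are known. Call a plant *private* to an encoder if no other encoder sees it.

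**Theorem 3.** *Assume A1–A3. Let the MAC be cancellative with finite input alphabets, and let each encoder have a private plant. Fix $l,D>0$ and $D'\ge0$. An $(l,D,D')$-bounded tuple exists if and only if $h\in\operatorname{int}\mathcal C_0$.*

*Proof.* Sufficiency follows from Theorem 1. For necessity, we adapt the volume argument for noiseless links [4]. Restrict the plants as in Section IV-C, and let $E$ be the error bound.

Let plant $i$, with matrix $A$ and dimension $d$, be private to encoder $j$. Give the other plants the message sets used in (4), and fix one message for each. This fixes the words of all encoders other than $j$.

For $k\le n$ and each word $s$ that encoder $j$ can now send over $[0:k]$, let $U(s)$ be the closure of the set of compatible states $x^i(k)$. By (S), its diameter is at most $2E$, so $\operatorname{vol}U(s)\le(2E)^d$.

For $k<n$, the sets belonging to the finitely many one-letter extensions of $s$ cover $AU(s)+\mathbf B_D$. The Brunn–Minkowski inequality states that $\operatorname{vol}^{1/d}$ is superadditive under sums of nonempty compact sets. It gives

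$$
\operatorname{vol}\big(AU(s)+\mathbf B_D\big)\ge2^{h_i}\operatorname{vol}U(s)+D^d\ge\Lambda'\operatorname{vol}U(s),
$$

where $\Lambda'=2^{h_i}+(D/(2E))^d$.

The sum $\sum_s\operatorname{vol}U(s)$ is at least $l^d$ at time 0, and it grows by a factor of at least $\Lambda'$ at each step. Encoder $j$ can therefore send at least

$$
K_i=\big\lceil(l/(2E))^d(\Lambda')^n\big\rceil
$$

distinct words over $[0:n]$. The set of these words depends only on messages that encoder $j$ knows. For each value of those messages, use $K_i$ of the words to encode message $i$.

Suppose that two message tuples have a common output. By (S), all their messages other than $i$ agree. The other encoders then send identical words. By cancellativity, encoder $j$ does too, so message $i$ also agrees. The code thus has zero error, satisfies (4), and has $K_i/2^{nh_i}\to\infty$.

It remains to treat a shared plant $i'$. Choose an encoder $j$ that sees it, and take the code above for a private plant $i$ of that encoder. For any positive integer $g$, identify a subset of the message set of $i$ with $[1:g]\times[1:\lfloor K_i/g\rfloor]$. Transfer the first component to message $i'$; only encoder $j$ uses this component. The transfer multiplies $K_{i'}$ by $g$, and for large $n$ it leaves at least $2^{(n+1)h_i}$ messages for plant $i$.

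Condition 3) of Lemma 4 now holds for every plant, so $h\in\operatorname{int}\mathcal C_0$. ∎

## VI. Conclusion

Under A1–A3, a single design can keep the estimation error bounded for every bounded noise exactly when the entropy vector is interior to the zero-error capacity region. This removes both the boundary gap and the exclusion of unit-circle eigenvalues from the theorem of [1]. With finite input alphabets and a given ball of process noise, the same criterion is exact for single links, parallel links, and cancellative MACs in which each encoder has a private plant.

Two questions are not settled here.

- With known noise bounds, is $h\in\operatorname{int}\mathcal C_0$ necessary for every MAC? The proof of Theorem 2 uses permutations of channel uses that depend on the message, and separate encoders cannot coordinate them.
- Does the strict inequality remain necessary in the almost-sure formulation of [5], where the error bound may depend on the realization?

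## Appendix: Proof of Lemma 3

We first give, in coordinates, the rooted construction of Day and Johnson [15, Lemma 5]. A *family of type $(q_1,\dots,q_\mu)$* is a set of $2^\mu$ words in $\prod_{i=1}^\mu[1:2q_i]$ such that:

- (i) any two distinct words differ by exactly 1 in some coordinate;
- (ii) every word $w$ has a coordinate $i$ with $w_i\in\{1,2q_i\}$.

The set $\{1,2\}$ is a family of type $(1)$. We use two operations.

*Growth.* A family of type $(q_1,\dots,q_\mu)$ yields one of type $(q_1+1,q_2,\dots,q_\mu,2q_1)$. Replace each word $w$, with $w_1=p$, by the two words

$$
w'=(p,w_2,\dots,w_\mu,2p),\qquad w''=(p+2,w_2,\dots,w_\mu,2p-1).
$$

These differ by 1 in the last coordinate. Instances of (i) and (ii) witnessed by a coordinate $i\ge2$ are inherited.

Suppose that two old words have $w_1=p$ and $v_1=p+1$. The pairs $(w',v')$, $(w'',v'')$ and $(w'',v')$ differ by 1 in the first coordinate. The pair $(w',v'')$ differs by 1 in the last coordinate. Thus (i) holds.

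If $p=1$, then $w'$ starts with 1 and $w''$ ends with 1. If $p=2q_1$, then $w'$ ends with $4q_1$ and $w''$ starts with $2q_1+2$. Thus (ii) holds.

*Folding.* Any entry $q\ge2$ of the type can be reduced to $q-1$. In that coordinate, map $2q-1$ to $2q-3$ and $2q$ to $2q-2$, and fix all other values. Consecutive values remain consecutive and endpoints go to endpoints. Hence (i) and (ii) persist, and the words remain distinct by (i).

Start with a family of type $(q,\dots,q)$. Apply growth once at each original coordinate, and fold each new entry from $2q$ down to $q+1$. The result has type $(q+1,\dots,q+1)$ and twice as many coordinates. By induction, there is a family $\mathcal W$ of type $(T,\dots,T)$ with $\mu=2^{T-1}$ coordinates.

By (i), distinct words of $\mathcal W$ have distinct parity vectors. Since $|\mathcal W|=2^\mu$, each vector in $\{0,1\}^\mu$ occurs exactly once.

Now adjoin the word $(0,\dots,0)$. By (i) and (ii), any two of the resulting $2^\mu+1$ words are consecutive modulo $2T+1$ in some coordinate. Any two of the corresponding sets $\mathcal X_{w_1}\times\dots\times\mathcal X_{w_\mu}$ in $H^\mu$ are therefore related by $\#$. Properties (F1)–(F3) give

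$$
\phi(H)^\mu\ \ge\ \sum_{w\in\mathcal W}\prod_{i=1}^\mu\phi(\mathcal X_{w_i})+\phi(\mathcal X_0)^\mu\ \ge\ (\alpha+\beta)^\mu+\alpha^\mu.\qquad∎
$$
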